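# On the Number of Evaluations Needed to Solve a System of d.c. Equations under Sign Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\geqslant2$ equations on the $n$-dimensional cube. Each is given by a difference of two Lipschitz convex functions (a d.c. function), and the system satisfies the Poincaré–Miranda sign conditions. For fixed $n$ we find the optimal exponent in the number of evaluations needed to reach a residual $\varepsilon$. If the convex components and their subgradients are available for all equations but at most one, this number is of exact order $\varepsilon^{-(n-1)/2}$. If they are unavailable for two or more equations, it is $\varepsilon^{-n/2+o(1)}$. The upper bounds are attained by deterministic procedures, and the lower bounds hold for randomized ones as well. Only evaluations are counted, and not arithmetic operations.

**Key words:** d.c. functions, systems of nonlinear equations, oracle complexity, topological degree, lower bounds.

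## 1. Introduction

Every continuous function on a cube can be approximated uniformly by differences of convex functions. This makes d.c. functions a natural setting for equation solvers that do not depend on a good starting point.

With systems of equations as their motivation, Strekalovskiy and Musatova (2016) studied one equation $g(x)-h(x)=0$ with a change of sign on a segment. Their procedure uses tangents of $g$ and chords of $h$. Like the related method of Khamisov (2015), it needs the two convex components separately. Two questions remain. How hard is a *system* of d.c. equations? And how much is gained by having the components, rather than merely knowing that they exist?

For a Lipschitz system of $n$ equations with sign conditions, a residual $\varepsilon$ costs of order $\varepsilon^{-(n-1)}$ evaluations (Hirsch *et al.*, 1989; Chen and Deng, 2008), even with randomization (Chen and Teng, 2007). This is the cost of approximating the system on an $(n-1)$-dimensional cut, since the topological degree then shows which half of the cube to keep. Recent complexity results for d.c. functions concern minimization, either local (Gratton and Toint, 2026) or global by cutting planes (Pirani, 2026). We know of no earlier determination of the complexity of d.c. systems.

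We answer both questions at the level of exponents. When the components are available, one again pays only for a cut, now $\varepsilon^{-(n-1)/2}$. This stays true if one equation comes without its components. Our principal result is that with two such equations the saving of one dimension is lost. Every method then needs $\varepsilon^{-n/2+o(1)}$ evaluations, which is essentially the metric entropy of the whole class. In the plane this is the same exponent as for arbitrary Lipschitz systems.

Section 2 states the problem and the result. Section 3 describes two procedures, and Section 4 estimates their cost. Section 5 proves the lower bounds.

## 2. Statement of the Problem and Motivation

Let $n\geqslant 2$ and $X=[0,1]^n$. Consider the system

$$(\mathcal E):\qquad F_i(x)=g_i(x)-h_i(x)=0,\quad i=1,\dots,n,\quad x\in X,\tag{2.1}$$

where $g_i,h_i$ are convex and 1-Lipschitz on $X$ in the Euclidean norm $\|\cdot\|$. The change of sign on a segment is replaced by the conditions

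$$F_i(x)\leqslant0\ \text{ if }x_i=0,\qquad F_i(x)\geqslant0\ \text{ if }x_i=1.\tag{2.2}$$

Any continuous map satisfying (2.2) has a zero (Miranda, 1940). The conditions hold, for example, for $F(x)=x-T(x)$ whenever $T$ maps $X$ into itself. An *$\varepsilon$-solution* is a point of $X$ with $\|F(x)\|_\infty\leqslant\varepsilon$. A Lipschitz constant $\Lambda$ in place of 1 amounts to replacing $\varepsilon$ by $\varepsilon/\Lambda$.

A method learns about the system by *calls* at points $x\in X$. For a *split* equation, a call returns $g_i(x)$, $h_i(x)$ and a subgradient of each, of norm at most 1. For an *unsplit* equation, it returns only $F_i(x)$.

Suppose that $r$ equations are unsplit. It does not matter which ones, since equations and variables can be renumbered together. Let $N_r(\varepsilon)$ be the least $T$ such that some randomized method, making at most $T$ calls, finds an $\varepsilon$-solution of every system (2.1), (2.2) with probability at least $1/2$. Throughout, $c$ and $C$ denote positive constants depending only on $n$.

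**Main Theorem.** *Let $n\geqslant2$, and let $\varepsilon>0$ be small enough in terms of $n$.*

(i) *If $r=0$ or $r=1$, then*
$$c\,\varepsilon^{-(n-1)/2}\leqslant N_r(\varepsilon)\leqslant C\varepsilon^{-(n-1)/2}.$$

(ii) *If $2\leqslant r\leqslant n$, then*
$$\varepsilon^{-n/2}\exp\big(-C\sqrt{\ln(1/\varepsilon)}\big)\leqslant N_r(\varepsilon)\leqslant C\varepsilon^{-n/2}.$$

*The upper bounds are attained by deterministic methods. The lower bounds remain valid if $F$ is of class $C^\infty$ and each call also returns the germ of $F$, hence all its derivatives.*

The theorem is the combination of Theorems 1–4 below.

## 3. Numerical Methods

### 3.1. At Most One Unsplit Equation

Let the first $n-1$ equations be split, and put

$$G=(F_1,\dots,F_{n-1}),\qquad \varphi=\sum_{i<n}(g_i+h_i).$$

We look for a broken line along which $G$ is small and $F_n$ changes sign. This reduces the system to one equation in one variable. The search is a bisection guided by the degree, as in Kearfott (1979) and Chen and Deng (2008).

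A call at $x^j$ gives affine minorants (tangents) of $g_i$ and $h_i$, $i<n$. Their sum $\ell_j$ is a tangent of $\varphi$. Their differences form an affine approximation $A_j$ of $G$.

Let $S\subset X$ be an $(n-1)$-dimensional box. The following routine reduces the gap between the chords and the tangents of $\varphi$ on $S$.

**Procedure "Sandwich"**

**Step 0.** Make a call at any $x^0\in S$. Set $k:=1$.

**Step 1.** Over $x\in S$ and vectors $q$ parallel to $S$ with $\|q\|\leqslant2n$, maximize
$$\min_{j<k}\big[\varphi(x^j)+\langle q,x-x^j\rangle\big]-\max_{j<k}\ell_j(x).\tag{3.1}$$
Let $(x^k,q^k)$ be a maximizer and $\gamma_k$ the maximum.

**Step 2.** If $\gamma_k\leqslant\varepsilon/4$, **Stop**. Otherwise make a call at $x^k$, set $k:=k+1$ and go to Step 1.

To *process* $S$ means to run this routine and form the convex polytopes

$$K_j=\{x\in S:\ \ell_j(x)=\max_l\ell_l(x)\},\qquad Z_j=\{x\in K_j:\ \|A_j(x)\|_\infty\leqslant\varepsilon/4\}.$$

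The nonempty sets $Z_j$ are called *pieces*. In each piece we choose a point, its *marker*, and evaluate $F_n$ there. If $|F_n|\leqslant\varepsilon$, the marker is returned as the answer. Otherwise the piece receives the sign of this value.

Suppose that no positive piece meets a negative one, and let $D$ be a box whose boundary is covered by processed sets. Let $f$ be a continuous function which has on each piece the sign of that piece. Let $\widetilde G$ be obtained from $G$ by replacing every $g_i,h_i$ with the maximum of its known tangents. The *index* of $D$ is the Brouwer degree $\deg((\widetilde G,f),D,0)$. We check in Section 4 that it is well defined. Computing it requires no calls.

**Procedure "Cut"**

**Step 0.** Set $D:=X$ and process its $2n$ facets.

**Step 1.** Process the cut of $D$ that halves a longest edge.

**Step 2.** If a positive and a negative piece contain points $x^+$ and $x^-$ with $\|x^+-x^-\|\leqslant\varepsilon/4$, go to Step 4.

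**Step 3.** Replace $D$ by a half with nonzero index, and go to Step 1.

**Step 4.** Join the markers of the two pieces by the broken line through $x^+$ and $x^-$. On this line find by bisection a point with $|F_n|\leqslant\varepsilon$. **Stop**.

### 3.2. Any Number of Unsplit Equations

By a theorem of Bronshtein (1976), a uniformly bounded family of convex 1-Lipschitz functions on $X$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-n/2})$ elements. In (2.1) we may assume $h_i(0)=0$. Since $F_i$ vanishes somewhere, all components are then uniformly bounded. Hence the class of maps (2.1), (2.2) contains an $\varepsilon/2$-net $V_0$ with $\ln|V_0|\leqslant C\varepsilon^{-n/2}$.

The next procedure adapts the halving algorithm of learning theory (Littlestone, 1988).

**Procedure "Median"**

**Step 0.** Set $V:=V_0$.

**Step 1.** Let $M_i(x)$ be the $\lceil|V|/2\rceil$-th smallest of the numbers $U_i(x)$, $U\in V$. Find a zero $x$ of $M=(M_1,\dots,M_n)$ and make a call there.

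**Step 2.** If $\|F(x)\|_\infty\leqslant\varepsilon$, **Stop**. Otherwise delete from $V$ all $U$ with $\|U(x)-F(x)\|_\infty>\varepsilon/2$, and go to Step 1.

## 4. Convergence Proofs for the Procedures

Estimates of the following kind are known in polyhedral approximation (Dudley, 1974; Kamenev, 1992; Rote, 1992). We include a proof because every call has to be counted.

**Lemma 1.** *Procedure "Sandwich" makes at most $C\big(1+(\operatorname{diam}S/\varepsilon)^{(n-1)/2}\big)$ calls. At termination $\varphi-\max_j\ell_j\leqslant\varepsilon/4$ on $S$.*

*Proof.* We work in the affine hull of $S$, of dimension $d=n-1$. After rescaling, $S$ lies in the unit ball, all slopes have norm at most 1, and the tolerance is $\eta=\varepsilon/(8n\operatorname{diam}S)$. Then $\gamma_k\leqslant4$. Let $p^j$ be the slope of $\ell_j$.

If $q$ is a subgradient at $x$, the minimum in (3.1) is at least $\varphi(x)$. Hence $\varphi-\max_{j<k}\ell_j\leqslant\gamma_k$ on $S$, which gives the second assertion.

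For $q=q^k$ the minimum in (3.1) is an affine function $a_k$ with slope $q^k$. We have $a_k\leqslant\varphi+\gamma_k$ on $S$, and
$$a_k(x^k)=\max_{j<k}\ell_j(x^k)+\gamma_k\geqslant\varphi(x^k).\tag{4.1}$$
Therefore
$$\varphi(x)\geqslant\varphi(x^k)+\langle q^k,x-x^k\rangle-\gamma_k,\qquad x\in S.\tag{4.2}$$

Fix $\gamma<4$ and count the calls $k$ with $\gamma<\gamma_k\leqslant2\gamma$. By (4.1), each falls under one of two cases.

*Case 1:* $\varphi(x^k)\geqslant\ell_j(x^k)+\gamma/2$ for all $j<k$. Then $\langle p^k-p^j,x^k-x^j\rangle\geqslant\gamma/2$, so that $\|(x^k+p^k)-(x^j+p^j)\|^2\geqslant2\gamma$. The points $x^k+p^k$ lie in a ball of radius 2. Hence there are at most $C\gamma^{-d/2}$ such calls.

*Case 2:* $\varphi(x^k)\leqslant\varphi(x^j)+\langle q^k,x^k-x^j\rangle-\gamma/2$ for all $j<k$. For two such calls, (4.2) gives $\langle q^k-q^j,x^k-x^j\rangle\geqslant-4\gamma$. If $x^k+q^k$ and $x^j+q^j$ are within $\sqrt\gamma$ of each other, it follows that
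$$\|x^k-x^j\|^2+\|q^k-q^j\|^2\leqslant9\gamma.$$
So these calls can be divided into $C\gamma^{-d/2}$ groups, within which both $x^k$ and $q^k$ vary by at most $\sqrt\gamma/2$.

Let $l$ be the first member of a group, and put $v_k=\varphi(x^k)-\langle q^l,x^k\rangle$. For $j<k$ in the group,
$$v_k-v_j\leqslant\langle q^k-q^l,x^k-x^j\rangle-\gamma/2\leqslant-\gamma/4.$$
On the other hand, $v_k\geqslant v_l-2\gamma$ by (4.2). Thus a group has at most nine members.

Summation over $\gamma=\eta,2\eta,4\eta,\dots$ completes the proof. □

**Theorem 1.** *If $r\leqslant1$, Procedure "Cut" finds an $\varepsilon$-solution, $0<\varepsilon<1$, in at most $C\varepsilon^{-(n-1)/2}$ calls.*

*Proof.* On $K_j$, the excesses of the functions $g_i,h_i$ over their tangents at $x^j$ are nonnegative, and their sum is $\varphi-\ell_j\leqslant\varepsilon/4$. The maximum of the known tangents of a component lies between its tangent at $x^j$ and the component itself. Hence
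$$\|G-A_j\|_\infty\leqslant\varepsilon/4,\qquad\|\widetilde G-A_j\|_\infty\leqslant\varepsilon/4\qquad\text{on }K_j.\tag{4.3}$$
In particular, $\|G\|_\infty\leqslant\varepsilon/2$ on every piece. Each $F_i$ is 2-Lipschitz, so $\|G\|_\infty\leqslant\varepsilon$ on the broken line of Step 4. Thus any returned point is an $\varepsilon$-solution, and Step 4 takes at most $C\ln(2/\varepsilon)$ calls.

Suppose that the procedure reaches Step 3, so that pieces of opposite signs are disjoint. By (4.3), on a processed set every zero of a convex combination of $G$ and $\widetilde G$ lies in a piece, where $f\ne0$. Hence the index is defined and equals $\deg((G,f),D,0)$. By linear homotopy, this degree depends on $f$ only through its signs at the zeros of $G$ on $\partial D$. So the index is not changed by later calls, and it is additive when $D$ is cut in two.

By (2.2), pieces of the facet $x_n=1$ are positive and pieces of the facet $x_n=0$ are negative. For $D=X$ we may therefore replace $f$ by a function with the same signs at the zeros of $G$ on $\partial X$, equal to $1$ and $-1$ on these two facets. Then $(G,f)$ satisfies (2.2) and is linearly homotopic on $\partial X$ to $x-(\frac12,\dots,\frac12)$. So $X$ has index 1, and Step 3 can always be carried out.

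The boundary of a box with nonzero index meets pieces of both signs, since otherwise $f$ could be replaced by a nonzero constant. Hence $\operatorname{diam}D>\varepsilon/4$ after every Step 3, and there are at most $C\ln(2/\varepsilon)$ cuts. The $k$-th cut has diameter at most $C2^{-k/n}$. The markers at most double the number of calls. It remains to sum the bounds of Lemma 1. □

**Theorem 2.** *For any $r$, Procedure "Median" finds an $\varepsilon$-solution, $0<\varepsilon<1$, in at most $C\varepsilon^{-n/2}$ calls.*

*Proof.* An element of $V_0$ within $\varepsilon/2$ of $F$ is never deleted. The map $M$ is continuous and satisfies (2.2), so it has a zero $x$. If $F_i(x)>\varepsilon$, then all $U$ with $U_i(x)\leqslant0$ are deleted, and these are at least half of $V$. The case $F_i(x)<-\varepsilon$ is symmetric. Hence there are at most $1+\log_2|V_0|$ calls. □

## 5. Lower Bounds

### 5.1. Split Equations

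We use the following theorem of Chen and Teng (2007). Let $f$ map the grid $\{0,\dots,N\}^n$ into $\{0,\pm e_1,\dots,\pm e_n\}$. Assume that $v+f(v)$ always belongs to the grid, and that $\|f(v)-f(v')\|_\infty\leqslant1$ whenever $\|v-v'\|_\infty\leqslant1$. Then $f$ has a zero. For large $N$, any randomized method needs in the worst case an expected number of at least $cN^{n-1}$ values of $f$ to find one.

**Theorem 3.** *For every $r$ and small $\varepsilon$ we have $N_r(\varepsilon)\geqslant c\,\varepsilon^{-(n-1)/2}$, even for smooth $F$ and calls returning germs.*

*Proof.* Let $\omega\geqslant0$ be smooth, with compact support in $(-1,1)$ and with integer translates summing to 1. Put
$$F(x)=-c_0N^{-2}\sum_v f(v)\prod_{j=1}^n\omega(Nx_j-v_j),\qquad h_i=\frac{\|x\|^2}{4n},\qquad g_i=F_i+h_i.$$
For a small constant $c_0$ the components are convex and 1-Lipschitz on $X$, and (2.2) holds. A call is answered from at most $2^n$ values of $f$. No two of these values are opposite unit vectors. So if none is zero, $\|F(x)\|_\infty\geqslant c_0N^{-2}/n$. Take the largest $N$ for which this exceeds $\varepsilon$. Then an $\varepsilon$-solution yields a zero of $f$. Repeating the method until it succeeds and applying the quoted theorem gives the bound. □

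### 5.2. Two Unsplit Equations: a Random Wiring

**Theorem 4.** *Let the first two equations be unsplit, and let $\varepsilon$ be small. Any randomized method that succeeds with probability at least $1/2$ needs at least $\varepsilon^{-n/2}\exp(-C\sqrt{\ln(1/\varepsilon)})$ calls. This holds even if $F$ is smooth, calls return germs of $F$, and the other $n-2$ equations and their components are known in advance.*

As in Hirsch *et al.* (1989), the solution is placed at the end of a hidden path. Across the path, the complex number $F_1+\mathrm iF_2$ turns once around the origin. If the turn takes place in a very narrow lane, calls outside the lane do not notice it, and the degree on a cut becomes expensive to compute. Narrow lanes require steep functions, so a d.c. function can afford only a few of them. We therefore use many short wires with wide lanes and few long wires with narrow lanes. Finding an end of a long wire will itself be a smaller problem of the same kind.

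We begin with the combinatorial part. Fix integers $B\geqslant2$ and $L\geqslant1$, and put $b=B^n$, $R=B^L$. Divide $[0,R]^n$ into closed unit *cells*, identified with their integer coordinates. A *block of level $k$* is a cube of side $B^k$ in the $B$-adic subdivision. For $k\geqslant1$ it has $b$ *children* of level $k-1$.

**Wires.** The *staircase* from one cell to another changes the coordinates one at a time, in the order $1,\dots,n$. It consists of at most $n$ directed *segments* of positive length. A segment has two *end cells*, and its other cells are *inner*.

Let $v,v'$ be cells of one block of level $k\geqslant1$. A random *wire of level $k$* from $v$ to $v'$ is drawn as follows. For $0\leqslant l<k$ choose cells $z_l$ and $z_l'$ uniformly in the blocks of level $l$ containing $v$ and $v'$, respectively. Join
$$v=z_0,\ z_1,\ \dots,\ z_{k-1},\ z'_{k-1},\ \dots,\ z'_0=v'$$
by $2k-1$ staircases. Also choose $a$ uniformly among the numbers $(j-\frac12)B^{-k}$, $1\leqslant j\leqslant B^k$. The *lane* of the wire is the interval $|s-a|\leqslant B^{-k}/3$. All choices are independent.

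**Wirings.** A random *wiring* of a block consists of a set of wires and two cells, the *source* and the *sink*. At level 0 there are no wires, and the only cell is both source and sink.

At level $k\geqslant1$, wire the children independently. Choose independently a uniform permutation $\pi$ of the children and a uniform child $I$, and put $J=\pi^{-1}(I)$. For every child $A\neq J$ add a wire of level $k$ from the sink of $A$ to the source of $\pi(A)$. The source of the block is that of $I$, and its sink is that of $J$.

By induction, one wire starts at each cell other than the sink, and none starts at the sink. Likewise, one wire ends at each cell other than the source, and none ends at the source.

**Queries.** A *query* consists of a cell $v$ and numbers $s_1,\dots,s_n$. It *touches* a wire in two cases:

- $v$ is an end cell of a segment of the wire;
- $v$ is an inner cell of a segment parallel to $e_j$, and $s_j$ lies in the lane of the wire.

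The answer is the full description of all touched wires.

Fix $\theta\in(0,1)$ and put $\beta=6nLb^2\theta$. A cell is *exposed* in a block of level $k$ once, for some $l\leqslant k$, the block of level $l$ containing it has received more than $\theta b^l$ queries. In particular, a queried cell is exposed.

**Lemma 2.** *Suppose that a randomized algorithm is told the source of a random wiring of level $k\leqslant L$ and makes a random number $q$ of queries. Then*
$$\mathbb P(\text{the sink is exposed})\leqslant17^k\Big(\frac{\mathbb E q}{\theta b^k}+\beta\Big).\tag{5.1}$$
*The same holds with source and sink interchanged.*

*Proof.* We prove both statements together by induction. Their proofs are the same, so we write out the first. For $k=0$, exposure requires a query, and (5.1) follows.

Let $k\geqslant1$ and $t=\theta b^k$. We have $\mathbb P(q>t)\leqslant\mathbb Eq/t$. Truncate the algorithm after $\lfloor t\rfloor$ queries. It remains to bound the probability that the sink of $J$ is exposed in $J$.

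*An auxiliary run.* Call the sinks of all children and the sources of the children other than $I$ *terminals*. A source and a sink count separately even if they are the same cell. Exposure of a terminal refers to its own child.

In the auxiliary run, all wires of level $k$ are initially *unrevealed*. After each query, but before it is answered, we go through the newly exposed terminals in a fixed order and reveal the wire of level $k$ attached to each, if there is one. The answer omits all wires that are still unrevealed. Let $q'\leqslant t$ be the number of queries in this run.

*The two runs rarely differ.* Fix a wire $W$ of level $k$, and condition on everything except its intermediate cells and its lane. The queries answered while $W$ is unrevealed are then fixed.

Consider the staircase between $z_{l-1}$ and $z_l$, or between $z'_l$ and $z'_{l-1}$. For $l=k$ consider the middle staircase. It lies in a block of level $l$ containing an end of $W$, and this block receives at most $\theta b^l$ of the fixed queries.

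The coordinates of the two ends of the staircase are independent, and each takes a given value with probability at most $B^{1-l}$. To be a given one of the $n+1$ corners, a cell must match $n$ of these coordinates. To lie on a given segment, it must match $n-1$ of them. The $B^k$ possible lanes are disjoint. So a fixed query touches this part of $W$ with probability at most
$$(n+1)B^{n(1-l)}+nB^{(n-1)(1-l)}B^{-k}\leqslant3n\,b^{1-l}.$$
There are fewer than $b$ wires, with fewer than $2L$ staircases each. Hence an unrevealed wire is touched with probability at most $\beta$. Outside this event the auxiliary run coincides with the truncated true run. In particular,
$$\mathbb Eq'\leqslant\mathbb Eq+t\beta.\tag{5.2}$$

*Few terminals are found.* In the auxiliary run, call a terminal *found* if it is exposed and, when its turn comes, no wire of level $k$ attached to it has been revealed. Let $q'_A$ be the number of queries in a child $A$.

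An algorithm for the wiring of $A$, told its source, can sample the other children, $\pi$, $I$, and all wires of level $k$ except the one attached to the sink of $A$. It can then simulate the auxiliary run until that wire is to be revealed, using at most $q'_A$ queries. By induction, the sink of $A$ is found with probability at most
$$17^{k-1}\Big(\frac{\mathbb Eq'_A}{\theta b^{k-1}}+\beta\Big).$$
The same bound holds for the source of $A$. Here the simulating algorithm is told the sink, and it halts at once if $A=I$. By (5.2), the number $\Delta$ of found terminals satisfies
$$\mathbb E\Delta\leqslant2b\cdot17^{k-1}\big(\mathbb Eq/t+2\beta\big).\tag{5.3}$$

*The sink of $J$ is unlikely to be among them.* Draw in advance a wire for every ordered pair of children, and condition on everything except $\pi$. The auxiliary run consults $\pi$ only when a terminal is found. It then looks up a new value $\pi(A)$, or a new value $\pi^{-1}(A)$ with $A\ne I$. The sink of $J$ is exposed exactly when a look-up gives $\pi(A)=I$.

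After $j\leqslant b/2$ unsuccessful look-ups, the next one succeeds with probability at most $1/(b-j)\leqslant2/b$. So the probability of success is at most
$$\frac2b\,\mathbb E\Delta+\mathbb P(\Delta>b/2)\leqslant\frac4b\,\mathbb E\Delta.$$

Adding the contributions and using (5.3), we bound the left side of (5.1) by
$$\frac{\mathbb Eq}{t}+\beta+8\cdot17^{k-1}\Big(\frac{\mathbb Eq}t+2\beta\Big)\leqslant17^k\Big(\frac{\mathbb Eq}t+\beta\Big).\qquad\square$$

### 5.3. From a Wiring to a System of Equations

Put $Y=[-2,R+2]^n$ and $m=bL^2$.

**Lemma 3.** *To every wiring of $[0,R]^n$ one can assign a smooth map $\Phi:Y\to\mathbb R^n$ with the following properties.*

(a) *$\Phi$ satisfies the sign conditions on $Y$, and $\|\Phi\|_\infty\geqslant c$ outside the sink cell.*

(b) *The germ of $\Phi$ at a point is determined by the source and the answers to at most $2^n$ queries, one for each cell containing the point.*

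(c) *$\Phi_3,\dots,\Phi_n$ do not depend on the wiring, and their first and second derivatives are bounded by $C$.*

(d) *Each $\Phi_i$ is a difference of two convex $Cm^2R$-Lipschitz functions on $Y$.*

*Proof.* Fix a smooth nondecreasing function $\sigma$ with $\sigma(s)=0$ for $s\leqslant-1$ and $\sigma(-s)=1-\sigma(s)$. Put $P(s)=\exp(-2\pi\mathrm i\,\sigma(s))$. Then
$$P(s)=1\ \text{ for }|s|\geqslant1,\quad P(0)=-1,\quad P(s)P(-s)=1,\quad s\operatorname{Im}P(s)\geqslant0.\tag{5.4}$$
All cutoff functions below are smooth and take values in $[0,1]$. Unless stated otherwise, their first two derivatives are bounded by $C$.

**1. A periodic surface.** For $j=1,\dots,n$ take the line through $\frac j{n+1}(1,\dots,1)$ parallel to $e_j$. Widen it to a narrow flat strip $S_j$ with coordinates $t=x_j$ and $s\in[-2,2]$, where $s$ is proportional to the signed distance from the line. The strip $S_1$ is widened along $e_2$, with $s$ increasing in $x_2$. Integer translates of the $S_j$ are also called strips.

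If $n=2$, let $\Sigma=\mathbb R^2$. In this case the variable $y$ and the maps $H,H_0$ below are absent, and $\chi=1$.

If $n\geqslant3$, the strips are disjoint modulo $\mathbb Z^n$. Join an edge of $S_j$ to an edge of $S_{j+1}$, $1\leqslant j<n$, by disjoint narrow bands inside the open unit cell, so as to obtain a smooth embedded surface with boundary. Let $\Sigma$ be the union of its integer translates. Modulo $\mathbb Z^n$ it is a chain of $n$ annuli. Hence the orientation $(t,s)$ and the normal frame $e_3,\dots,e_n$ of $S_1$ can be carried along the bands from each strip to the next, with the frame constant on every strip.

Multiplying the frame by a small constant, we obtain periodic tubular coordinates $(p,y)$, where $p\in\Sigma$, $y\in\mathbb R^{n-2}$ and $\|y\|\leqslant3$. A point lies in the same cells as its foot $p$. Over each strip, $t,s,y$ are affine functions of $x$.

For all $n$ we choose the sign of $s$ on each strip so that $(t,s)$ is positively oriented. The part of $\Sigma$ in a cell is connected, and one strip crosses each facet of the cell.

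**2. Elementary factors.** For each ordered pair of facets of a cell, an entry and an exit, we fix a smooth function from the part of $\Sigma$ in the cell to the unit circle. The sign $\pm$ below is the direction of travel along a strip.

- For opposite facets it is $P(\pm s)$ on their strip and 1 elsewhere.
- For equal facets it is 1.
- Otherwise, join the facets by a simple arc in the interior of $\Sigma$, within the cell, following the centre lines of the strips near its ends. Near the arc take $P$ of a positively oriented transversal coordinate, equal to $\pm s$ near the facets. Elsewhere take 1.

This is the Pontryagin construction (Milnor, 1965). In every case, near the boundary of the cell the factor is the product of $P(\pm s)$ at the entry and $P(\pm s)$ at the exit.

For each facet we also fix a *final factor*. It equals the entering profile $P(\pm s)$ near that facet and is deformed linearly to 1 inside the cell. Its modulus is at most 1. Altogether there are finitely many factors, and all equal 1 near $\partial\Sigma$.

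**3. The wires.** Add an *entry wire*. It comes along $S_1$ from $x_1=-\infty$ to the cell $[0,1]^n$, and then follows the staircase to the source. Now as many segments end as start in every cell, except that one more ends in the sink.

In each cell, pair the facets of ending and starting segments by a fixed rule. Multiply the factors of these pairs and the factors $P(\pm s)$ of all segments for which the cell is inner. In the sink, include the final factor of the unpaired segment. The products agree near common facets. They define a smooth function $E_0$ on $\Sigma$ with $|E_0|\leqslant1$, and $|E_0|=1$ outside the sink.

Next we compress each wire into its lane. Let $\alpha$ be a segment of a wire of level $k=k(\alpha)$ with lane centre $a$, and put $\sigma_\alpha(s)=\sigma(3B^k(s-a))$. Let $\mu_\alpha(t)$ be a cutoff equal to 1 on the inner cells of $\alpha$ and vanishing beyond the middles of its end cells. Define
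$$E=E_0\prod_\alpha\exp\big(\mp2\pi\mathrm i\,\mu_\alpha(t)\,[\sigma_\alpha(s)-\sigma(s)]\big).\tag{5.5}$$
The entry wire is not included in this product. Each factor is written in the coordinates of the strip of $\alpha$ and is extended by 1. This extension is smooth because $\sigma_\alpha=\sigma$ for $|s|\geqslant1$. In an inner cell, the total contribution of $\alpha$ to $E$ is now $\exp(\mp2\pi\mathrm i\,\sigma_\alpha(s))$, which equals 1 outside the lane.

**4. The map $\Phi$.** Take cutoffs $\chi$ and $\chi_1$ with $\chi=1$ for $\|y\|\leqslant1$, $\chi=0$ for $\|y\|\geqslant2$, $\chi_1=1$ for $\|y\|\leqslant2$, and $\chi_1=0$ for $\|y\|\geqslant5/2$. Let $\chi_0$ be a periodic cutoff on $\Sigma$ that vanishes near $\partial\Sigma$. We require $\chi_0=1$ on the parts $|s|\leqslant1$ of the strips and wherever an elementary factor differs from 1. Put
$$u=1+\chi(y)\big(E(p)-1\big),\qquad H=\chi_0(p)\chi_1(y)\,y,$$
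with $u=1$ and $H=0$ outside the tubular neighbourhood. Outside the sink we have
$$|u|<1\quad\Longrightarrow\quad E(p)\neq1,\quad H=y,\quad 1<\|y\|<2.\tag{5.6}$$

Let $(\bar s,\bar y)$ be the coordinates $(s,y)$ of $S_1$, extended affinely to $\mathbb R^n$. Let $\tau$ be smooth, odd and nondecreasing, with $\tau(z)=z$ for $|z|\leqslant2$ and $\tau$ constant for $z\geqslant3$. Put $H_0=(\tau(\bar y_1),\dots,\tau(\bar y_{n-2}))$. Take a cutoff $\zeta$ equal to 1 on $[0,R]^n$ and to 0 outside $(-1,R+1)^n$. Take a cutoff $\lambda(x_1)$ equal to 1 at $x_1=-2$ and to 0 for $x_1\geqslant-1$. Define
$$\Phi_1+\mathrm i\Phi_2=(1-\lambda)u+\lambda\big(-1+\mathrm i\tau(\bar s)\big),\qquad(\Phi_3,\dots,\Phi_n)=\zeta H+(1-\zeta)H_0.$$
Property (c) is immediate.

**5. Properties (a) and (b).** We have $\Phi_1=-1$ for $x_1=-2$ and $\Phi_1=1$ for $x_1=R+2$. On the facets of $Y$ orthogonal to $e_2$ we have $\Phi_2=\lambda\tau(\bar s)$. On $\partial Y$ the remaining components equal $H_0$. This gives the sign conditions.

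Let $x$ lie outside the sink. Suppose first that $x_1\geqslant-1$. If $|u|<1$, then $x$ lies in $[0,R]^n$ or over the entry strip, where $H_0=y$. By (5.6), the last $n-2$ components then have norm greater than 1. So $\|\Phi(x)\|\geqslant1$ whether or not $|u|<1$.

Suppose now that $x_1\leqslant-1$. If $\|\bar y\|\geqslant1$, then $\|H_0\|\geqslant1$. Otherwise
$$\Phi_1+\mathrm i\Phi_2=(1-\lambda)P(\bar s)+\lambda(-1+\mathrm i\tau(\bar s)).$$
By (5.4), its imaginary part can vanish only if $\bar s=0$ or $\lambda=0$, and then its modulus is 1. It is constant in $\bar s$ on each of the rays $|\bar s|\geqslant3$. By compactness its modulus is bounded below by a positive constant. This proves (a).

For (b), query every cell containing $x$. Take as $s_j$ the value at $x$ of the affine coordinate $s$ of the $j$-th strip through that cell. The answer lists all segments with an end in the cell, and all passing segments whose lane contains the relevant $s_j$. Since lanes are closed, the other segments contribute 1 near $x$ in this cell. The entry wire is determined by the source.

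**6. The d.c. representation.** Let $Q_\alpha$ be the block of level $k(\alpha)$ containing the segment $\alpha$. Let $s_\alpha(x)$ be the affine coordinate $s$ of its strip. Let $\mathbf 1_\alpha$ be the indicator of the set of $x\in Q_\alpha$ for which $s_\alpha(x)$ lies in the lane.

Each block has fewer than $b$ wires of its own level, with at most $2nL$ segments each. So a point belongs to at most $Cm$ of the concentrically tripled cubes $3Q_\alpha$. Likewise, in each cell $E$ is a product of at most $Cm$ factors $f$, all of modulus at most 1.

Regard these factors as functions of $x$ through the foot $p$, and let $\xi$ be a unit vector. For the factor of $\alpha$ in (5.5),
$$|\partial_\xi f|^2+|\partial_\xi^2f|\leqslant C+CB^{2k(\alpha)}(\partial_\xi s_\alpha)^2\,\mathbf 1_\alpha.$$
For the factors of $E_0$ the same expression is at most $C$. The product rule and the Cauchy–Schwarz inequality give
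$$\|\partial_\xi\Phi\|\leqslant CmR,\qquad\|\partial_\xi^2\Phi\|\leqslant Cm^2+Cm\sum_\alpha B^{2k(\alpha)}(\partial_\xi s_\alpha)^2\,\mathbf 1_\alpha.\tag{5.7}$$

Let $k=k(\alpha)$. The lane has length $\frac23B^{-k}$. So there is a smooth convex function $\kappa_\alpha$ on $\mathbb R$ with $\kappa_\alpha(a)=0$, $|\kappa_\alpha'|\leqslant B^k$, and $\kappa''_\alpha=B^{2k}$ on the lane. Let $\omega_\alpha$ be a cutoff equal to 1 on $Q_\alpha$ and supported in $3Q_\alpha$, with first derivatives at most $CB^{-k}$ and second derivatives at most $CB^{-2k}$. Put $\psi_\alpha=\omega_\alpha\,\kappa_\alpha(s_\alpha)$. Since $|\kappa_\alpha(s_\alpha)|\leqslant CB^{2k}$ on $3Q_\alpha$, we have there
$$\|\nabla\psi_\alpha\|\leqslant CB^k,\qquad\partial_\xi^2\psi_\alpha\geqslant B^{2k}(\partial_\xi s_\alpha)^2\,\mathbf 1_\alpha-C.\tag{5.8}$$
The loss $C$ in (5.8) does not depend on the level. This is the reason for the chosen width of the lanes.

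Now put
$$\psi=C_1m\sum_\alpha\psi_\alpha+C_2m^2\|x\|^2.$$
Choose first $C_1$ and then $C_2$ large, depending only on $n$. By (5.7), (5.8) and the bound on the overlaps of the cubes $3Q_\alpha$, we get $\partial^2_\xi\psi\geqslant\|\partial_\xi^2\Phi\|$ and $\|\nabla\psi\|\leqslant Cm^2R$ on $Y$. Hence $\Phi_i=(\psi+\Phi_i)-\psi$ is the representation required in (d). □

### 5.4. Proof of Theorem 4

Take a random wiring of $[0,R]^n$, and define on $X$
$$F(x)=\frac{c_0}{m^2R^2}\,\Phi\big((R+4)x-(2,\dots,2)\big).$$
If $c_0$ is small, then by Lemma 3 this is a system (2.1), (2.2). By (c), for $i\geqslant3$ we may use the components $h_i=\|x\|^2/(4n)$ and $g_i=F_i+h_i$, which carry no information about the wiring. By (a), there is $c_1\in(0,1)$ such that every $\varepsilon$-solution corresponds to a point of the sink cell, provided that
$$\varepsilon\,m^2R^2=\varepsilon\,L^4B^{2L+2n}\leqslant c_1.\tag{5.9}$$

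Suppose that a method makes at most $T$ calls and succeeds with probability at least $1/2$. Add a call at its output. By (b), we obtain an algorithm which is told the source, makes at most $2^n(T+1)$ queries, and exposes the sink with probability at least $1/2$.

Take $\theta=(24nLb^2\,17^L)^{-1}$, so that $17^L\beta=1/4$. Since $b^L=R^n$, Lemma 2 gives
$$T+1\geqslant\frac{\theta R^n}{2^{n+2}\,17^L}\geqslant\frac{c\,R^n}{L\,B^{2n}\,17^{2L}}.\tag{5.10}$$

Finally, let $L=\lceil\sqrt{\ln(1/\varepsilon)}\,\rceil$, and let $B$ be the largest integer satisfying (5.9). For small $\varepsilon$ we have $2\leqslant B\leqslant e^{L/2}$. Since $2B$ violates (5.9), it follows that $R^2\geqslant\varepsilon^{-1}e^{-CL}$. Then (5.10) gives $T\geqslant\varepsilon^{-n/2}e^{-CL}$. □

REMARK 1. The systems just constructed have representations with 1-Lipschitz components. By Theorem 1, access to such a representation of either $F_1$ or $F_2$ reduces their cost to $C\varepsilon^{-(n-1)/2}$ calls. The difficulty therefore comes from the missing representations.

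## 6. Conclusions

In every fixed dimension $n\geqslant2$ we found the optimal exponent for solving Lipschitz d.c. systems under the sign conditions (2.2). It is $(n-1)/2$ if at most one equation lacks its representation, and $n/2$ otherwise. Thus the representations save a factor $\varepsilon^{-1/2+o(1)}$. One of them can be withheld without changing the order of the cost, while withholding two gives the same exponent as withholding all.

For $r\geqslant2$ our bounds still differ by a factor $\exp(C\sqrt{\ln(1/\varepsilon)})$. We counted only calls and did not optimize the dependence on $n$. In particular, Procedure "Median" establishes a bound on information and is not proposed as a practical solver.
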